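# A direct proof of the exceptional family alternative for complementarity problems in smooth and uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Isac and Li proved that, on a closed convex cone in a uniformly smooth and uniformly convex Banach space, a J-completely continuous field has a solvable complementarity problem or an exceptional family of elements. We give a short proof from Brouwer's theorem and textbook properties of the norm. The multiplier of the exceptional family is prescribed by a formula, so that one variational inequality gives both cases of the alternative. The proof uses no projection operator, infinite-dimensional fixed point theorem or multiplier rule. It also shows that smoothness can replace uniform smoothness.

**Key words:** Exceptional family of elements (EFE), Complementarity problem, Duality mapping, Brouwer's theorem

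## INTRODUCTION

An exceptional family of elements (EFE) is an unbounded family of solutions to perturbations of a complementarity problem. Such families were studied in finite dimensions in (Smith, 1984; Isac *et al.*, 1997). Isac and Li (2005, Theorem 4) considered fields $J-T$ on uniformly smooth and uniformly convex Banach spaces, where $J$ is the duality mapping and $T$ is completely continuous. They showed that an EFE exists whenever the complementarity problem has no solution.

We know of two routes to such results in Banach spaces. The first applies the Leray-Schauder Alternative to a mapping built from the generalized projection of Alber (1996); see (Isac and Li, 2005; Li and Whitaker, 2005). The second solves variational inequalities on bounded parts of the cone, and then extracts a multiplier from each solution on the bounding sphere. For work in this direction, see (Bianchi *et al.*, 2006; Chiang, 2010).

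In this paper we write down the multiplier before looking for the point. For a radius $r>0$ it is

$$m(x)=\max\{1,\ \langle T(x),x\rangle/r^2\}.$$

We solve the variational inequality for $m(x)J(x)-T(x)$ on the whole cone by a classical finite intersection argument, given in full. The formula provides the bound which that argument needs. It also forces the point obtained either to solve the original problem or to have norm exactly $r$. The last section compares the proofs and gives the sources of the ideas used.

## PRELIMINARY

Throughout, $E$ is a real Banach space with dual $E^*$, and $E$ is uniformly convex and smooth. Uniform convexity means that for each $\varepsilon>0$ there is $\delta>0$ such that unit vectors $u,v$ with $\|u+v\|>2-\delta$ satisfy $\|u-v\|<\varepsilon$. Smoothness means that for each $x\in E$ there is exactly one $J(x)\in E^*$ with

$$\langle J(x),x\rangle=\|x\|^2,\qquad \|J(x)\|=\|x\|.$$

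Every uniformly smooth space is smooth. The definition gives $J(tx)=tJ(x)$ for $t>0$, and

$$\langle J(x),x-y\rangle\ge\|x\|\,(\|x\|-\|y\|). \tag{1}$$

We use three textbook facts; see (Cioranescu, 1990; Megginson, 1998).

**(p₁)** Bounded closed convex subsets of $E$ are weakly compact. This holds because $E$ is reflexive, by the Milman-Pettis theorem.

**(p₂)** For each $y\in E$, the function $x\mapsto\langle J(x),y\rangle$ is continuous. Indeed, if $x_n\to x$, every weak* cluster point $\psi$ of the bounded sequence $J(x_n)$ satisfies $\|\psi\|\le\|x\|$ and $\langle\psi,x\rangle=\|x\|^2$, so $\psi=J(x)$.

**(p₃)** (Radon-Riesz property) If a net $x_\alpha$ converges weakly to $x$ and $\limsup\|x_\alpha\|\le\|x\|$, then $x_\alpha\to x$ in norm. This is clear for $x=0$. Otherwise, weak lower semicontinuity gives $\|x_\alpha\|\to\|x\|$, so $u_\alpha=x_\alpha/\|x_\alpha\|$ converges weakly to $u=x/\|x\|$. Then $\|u_\alpha+u\|\ge\langle J(u),u_\alpha+u\rangle\to2$, and uniform convexity gives $u_\alpha\to u$.

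The only fixed point theorem we need is the finite-dimensional one.

**Theorem 1** (Brouwer) A continuous mapping of a nonempty compact convex subset of a finite-dimensional normed space into itself has a fixed point.

## COMPLEMENTARITY PROBLEMS AND EXCEPTIONAL FAMILIES

Let $K\subset E$ be a nonempty closed convex cone, and let $K^*=\{\varphi\in E^*:\langle\varphi,y\rangle\ge0\text{ for all }y\in K\}$. For $f:K\to E^*$ we consider

$$NCP(f,K):\quad\text{find }x\in K\text{ with }f(x)\in K^*\text{ and }\langle f(x),x\rangle=0.$$

**Lemma 1** Let $x\in K$ and $\varphi\in E^*$. If $\langle\varphi,x-y\rangle\le0$ for all $y\in K$, then $\langle\varphi,x\rangle=0$ and $\varphi\in K^*$.

**Proof** The choices $y=0$ and $y=2x$ give $\langle\varphi,x\rangle=0$. The hypothesis then reads $\langle\varphi,y\rangle\ge0$ for all $y\in K$. ∎

The normal cone of $K$ at $z\in K$ is

$$N_K(z)=\{\varphi\in E^*:\langle\varphi,u-z\rangle\le0\text{ for all }u\in K\}.$$

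The next two definitions come from (Isac and Li, 2005). There the mappings are defined on all of $E$; we need only their restrictions to $K$.

**Definition 1** A mapping $f=J-T:K\to E^*$ is a *J-completely continuous field* if $T$ is norm continuous and sends bounded sets to relatively norm compact sets.

**Definition 2** An *EFE* for $f=J-T$ with respect to $K$ is a family $\{x_r\}_{r>0}\subset K$ such that

(i) $\|x_r\|\to\infty$ as $r\to\infty$;

(ii) for each $r>0$ there is $\mu_r>1$ with $T(x_r)-J(\mu_rx_r)\in N_K(\mu_rx_r)$.

**Remark** Let $x\in K$ and $\mu>0$. Substituting $u=\mu y$ in the definition of $N_K(\mu x)$ shows that the inclusion $T(x)-J(\mu x)\in N_K(\mu x)$ is equivalent to

$$\langle\mu J(x)-T(x),\,x-y\rangle\le0\quad\text{for all }y\in K. \tag{2}$$

## A DIRECT PROOF OF THE ALTERNATIVE

The following statement contains Theorem 4 of (Isac and Li, 2005).

**Theorem 2** Let $E$ be a uniformly convex and smooth Banach space, $K\subset E$ a closed convex cone, and $f=J-T$ a J-completely continuous field on $K$. For every $r>0$, at least one of the following holds:

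(a) $NCP(f,K)$ has a solution of norm at most $r$;

(b) there are $x_r\in K$ and $\mu_r>1$ with $\|x_r\|=r$ and $T(x_r)-J(\mu_rx_r)\in N_K(\mu_rx_r)$.

In particular, $NCP(f,K)$ has a solution or $f$ has an EFE with respect to $K$.

**Proof** Fix $r>0$. For $x,y\in K$ put

$$m(x)=\max\{1,\langle T(x),x\rangle/r^2\},\qquad g(x)=m(x)J(x)-T(x), \tag{3}$$

$$F(y)=\{x\in K:\langle g(x),x-y\rangle\le0\}.$$

By (p₂), the function $x\mapsto\langle g(x),x-y\rangle$ is continuous, so $F(y)$ is norm closed. Every $x\in F(0)$ has norm at most $r$, because

$$m(x)\|x\|^2\le\langle T(x),x\rangle\le m(x)r^2.$$

*Step 1. For each finite set $A\subset K$ containing $0$, there is a point $x_A\in\bigcap_{y\in A}F(y)$.*

Otherwise the continuous functions $w_y(x)=\max\{0,\langle g(x),x-y\rangle\}$, $y\in A$, have no common zero in $K$. By Theorem 1, the mapping

$$x\mapsto\frac{\sum_{y\in A}w_y(x)\,y}{\sum_{y\in A}w_y(x)}$$

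has a fixed point $x$ in the convex hull of $A$. Thus $\sum_{y\in A}w_y(x)(x-y)=0$. Applying the functional $g(x)$ gives $\sum_{y\in A}w_y(x)^2=0$, a contradiction.

*Step 2. Some point $x$ belongs to every $F(y)$, $y\in K$.*

Direct the sets $A$ by inclusion. The net $(x_A)$ lies in $F(0)$, so it is bounded by $r$. By (p₁) and Definition 1, it has a subnet $(x_\alpha)$ such that $x_\alpha\to x\in K$ weakly and $T(x_\alpha)\to\varphi\in E^*$ in norm. Hence

$$|\langle T(x_\alpha),x_\alpha-x\rangle|\le2r\|T(x_\alpha)-\varphi\|+|\langle\varphi,x_\alpha-x\rangle|\to0.$$

For each fixed $y\in K$ we have $x_\alpha\in F(y)$ eventually. Taking $y=x$, and using Eq.(1) and $m\ge1$, we get eventually

$$\|x_\alpha\|\,(\|x_\alpha\|-\|x\|)\le\langle J(x_\alpha),x_\alpha-x\rangle\le\frac{\langle T(x_\alpha),x_\alpha-x\rangle}{m(x_\alpha)}\to0.$$

So $\limsup\|x_\alpha\|\le\|x\|$, and $x_\alpha\to x$ in norm by (p₃). Each $F(y)$ is closed, and therefore contains $x$.

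*Step 3. The point $x$ gives (a) or (b).*

By Step 2, $\|x\|\le r$ and Eq.(2) holds with $\mu=m(x)$. Lemma 1 gives $g(x)\in K^*$ and $\langle g(x),x\rangle=0$. If $\mu=1$, then $g(x)=f(x)$ and (a) holds. If $\mu>1$, then

$$\mu\|x\|^2=\langle T(x),x\rangle=\mu r^2,$$

the second equality being the definition of $m(x)$. So $\|x\|=r$, and (b) holds with $x_r=x$ and $\mu_r=\mu$.

Finally, if $NCP(f,K)$ has no solution, then (b) holds for every $r>0$, and $\{x_r\}_{r>0}$ is an EFE. ∎

**Remark** A tool of the strength of Brouwer's theorem cannot be avoided, since the alternative implies it. Let $h$ be a continuous self-mapping of a nonempty compact convex set $C$ in Euclidean $\mathbb R^n$. Take $E=K=\mathbb R^n$ and $T=h\circ P$, where $P$ is the nearest point mapping onto $C$. An EFE would satisfy $\mu_rx_r=T(x_r)\in C$ and so would be bounded, which is impossible. Hence the complementarity problem has a solution $x$. Then $x=T(x)\in C$, so $h(x)=x$.

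## APPLICATION TO SOLVABILITY

The existence theorem of Isac and Li (2005, Theorem 5) follows under the same assumptions on $E$. We include their deduction in condensed form.

**Definition 3** (Isac and Li, 2005) A mapping $f:K\to E^*$ satisfies *condition* $(\Theta)$ if, for some $\rho>0$, every $x\in K$ with $\|x\|>\rho$ admits $y\in K$ with $\|y\|<\|x\|$ and $\langle f(x),x-y\rangle\ge0$.

**Theorem 3** Under the assumptions of Theorem 2, suppose that $f$ satisfies condition $(\Theta)$. Then $f$ has no EFE with respect to $K$, and $NCP(f,K)$ is solvable.

**Proof** An EFE would contain a point $x$ with $\|x\|>\rho$ that satisfies Eq.(2) for some $\mu>1$. Choose $y$ as in Definition 3. By Eqs.(2) and (1),

$$0\ge\langle f(x),x-y\rangle+(\mu-1)\langle J(x),x-y\rangle\ge(\mu-1)\|x\|\,(\|x\|-\|y\|)>0.$$

So there is no EFE, and Theorem 2 gives a solution. ∎

## COMMENTS

**Comparison with earlier proofs.** The proof in (Isac and Li, 2005) rests on five results:

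1. existence and uniqueness of the generalized projection;
2. its variational characterization;
3. the resulting fixed point form of the complementarity problem;
4. uniform continuity of the projection on bounded sets;
5. the Leray-Schauder Alternative.

The first, fourth and fifth are quoted there without proof. The fifth is usually obtained from Brouwer's theorem through Schauder's theorem, or from degree theory. Our proof neither uses nor reproves any of the five. Its inputs are Brouwer's theorem, reflexivity, continuity of $J$ and uniform convexity, all of which already underlie that list.

The route through bounded parts of the cone first needs an existence theorem on $K\cap\{\|x\|\le r\}$. For the present fields, proving it takes an argument like Steps 1 and 2. One must then show that a solution inside the ball solves the problem on $K$, and decompose the normal cone of the intersection at a solution on the sphere. With Eq.(3), this second part is replaced by the identity $\mu\|x\|^2=\mu r^2$. This comparison concerns the method as applied to Theorem 2; the papers (Bianchi *et al.*, 2006; Chiang, 2010) also treat multivalued mappings, which we do not.

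**Sources of the ideas.** The techniques of Steps 1 and 2 are classical. Intersecting sets such as $F(y)$ is the Knaster-Kuratowski-Mazurkiewicz method of (Fan, 1961; Dugundji and Granas, 1978). Step 1 is a case of the lemma of Hartman and Stampacchia (1966). It is proved here by the partition of unity argument of Browder (1968), with positive parts as weights in the manner of Nash (1951). Testing against the weak limit, as in Step 2, is standard for pseudomonotone operators and operators of class $(S)_+$; see (Brézis *et al.*, 1972). Rescaling an operator to obtain an alternative has a precedent in the radial retraction argument for the theorem of Schaefer (1955).

Our contribution is the choice of the multiplier in Eq.(3), for which we know no earlier source, and the direct proof that results from it.

## References

Alber, Y., 1996. Metric and Generalized Projection Operators in Banach Spaces: Properties and Applications. *In*: Kartsatos, A. (Ed.), Theory and Applications of Nonlinear Operators of Accretive and Monotone Type. Marcel Dekker, New York, p.15-50.

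Bianchi, M., Hadjisavvas, N., Schaible, S., 2006. Exceptional families of elements for variational inequalities in Banach spaces. *J. Optim. Theory Appl.*, **129**:23-31.

Brézis, H., Nirenberg, L., Stampacchia, G., 1972. A remark on Ky Fan's minimax principle. *Boll. Unione Mat. Ital.*, **6**:293-300.

Browder, F.E., 1968. The fixed point theory of multi-valued mappings in topological vector spaces. *Math. Ann.*, **177**:283-301.

Chiang, Y., 2010. Variational inequalities on weakly compact sets. *J. Global Optim.*, doi:10.1007/s10898-009-9449-4.

Cioranescu, I., 1990. Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems. Kluwer Academic Publishers.

Dugundji, J., Granas, A., 1978. KKM maps and variational inequalities. *Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)*, **5**:679-682.

Fan, K., 1961. A generalization of Tychonoff's fixed point theorem. *Math. Ann.*, **142**:305-310.

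Hartman, P., Stampacchia, G., 1966. On some non-linear elliptic differential-functional equations. *Acta Math.*, **115**:271-310.

Isac, G., Li, J.L., 2005. Exceptional family of elements and the solvability of complementarity problems in uniformly smooth and uniformly convex Banach spaces. *J. Zhejiang Univ. SCI.*, doi:10.1631/jzus.2005.A0289.

Isac, G., Bulavski, V.A., Kalashnikov, V.V., 1997. Exceptional families, topological degree and complementarity problems. *J. Global Optim.*, **10**:207-225.

Li, J.L., Whitaker, J., 2005. Exceptional family of elements and solvability of variational inequalities for mappings defined only on closed convex cones in Banach spaces. *J. Math. Anal. Appl.*, **310**:254-261.

Megginson, R.E., 1998. An Introduction to Banach Space Theory. Springer, New York.

Nash, J., 1951. Non-cooperative games. *Ann. of Math.*, **54**:286-295.

Schaefer, H., 1955. Über die Methode der a priori-Schranken. *Math. Ann.*, **129**:415-416.

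Smith, T.E., 1984. A solution condition for complementarity problems, with an application to spatial price equilibrium. *Appl. Math. Comput.*, **15**:61-69.
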